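# Sharp Convergence of Linear Temporal Difference Learning with Arbitrary Features: From the Solution Set to a Single Point

Claude

*Autonomous unpublished manuscript*

## Abstract

With arbitrary features, linear TD($\lambda$) has an affine set of solutions, and existing rates control only the distance to that set. For learning rates of order $t^{-\xi}$ with $\xi\in(1/2,1]$, Xie et al. (2025) bound the mean squared distance by $\mathcal O(t^{1-2\xi}\ln t)$. This paper determines when the unmodified iterates converge to a single point, and how fast. The distance to the set has the exact mean squared order $t^{-\xi}$ for all $\xi\in(0,1]$. In the average-reward setting with $\xi>1/2$, the iterates converge to a random point at the mean squared rate $t^{-\min(\xi,\,4\xi-2)}$, which is sharp. More generally, every instance has an order $m\in\{2,3,\dots,\infty\}$ such that the iterates converge if $\xi>1/m$ and are almost surely unbounded otherwise. Every such order occurs, even for tabular TD(0).

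## 1 Introduction

Temporal difference learning (TD, Sutton, 1988) estimates the value function of a policy from a single trajectory. Linear TD($\lambda$) represents the estimate as a weighted sum of features. Its classical analysis (Tsitsiklis and Van Roy, 1997, 1999) needs linearly independent features. In the average-reward setting, it also needs the constant function to lie outside their span, which excludes even the tabular case. Without these conditions, the solutions form an unbounded affine set.

Xie et al. (2025) give the first convergence rates for arbitrary features. Their theorems bound the distance from the weights to the solution set, so they do not tell whether the weights converge, or even stay bounded. The question is delicate in the average-reward setting, where the updates have a component along the solution set and nothing pulls that component back. To our knowledge, the only previous result on this component is by Blaser and Zhang (2026). They prove almost sure convergence of tabular TD(0) for $\xi>4/5$, without a rate for the distance to the limit.

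This paper gives **a necessary and sufficient condition on polynomial learning rates for average-reward linear TD($\lambda$) with arbitrary features to converge to a point, together with the exact convergence rate** (Theorems 2–4). For every $\xi$ covered by Xie et al. (2025), our rate for the distance to the limit is strictly faster than their rate for the distance to the set. It also holds in every $L^p$ and under weaker conditions on the learning rates. We further sharpen their discounted result (Theorem 1) and their stochastic approximation result (Theorem 5). Table 1 summarizes the average-reward comparison.

| | Features | Target | Range of $\xi$ | Mean squared rate |
|---|---|---|---|---|
| Tsitsiklis and Van Roy (1999) | Independent, constant excluded | Point | $(1/2,1]$ | None |
| Zhang et al. (2021) | Independent | Set | $\xi=1$ shown | $\tilde{\mathcal O}(t^{-1})$ |
| Xie et al. (2025) | Arbitrary | Set | $(1/2,1]$ | $t^{1-2\xi}\ln t$ |
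| Blaser and Zhang (2026) | Tabular, $\lambda=0$ | Point | $(4/5,1]$ | None |
| Theorem 2(a) | Arbitrary | Set | $(0,1]$ | $t^{-\xi}$ |
| Theorem 2(b) | Arbitrary | Point | $(1/2,1]$ | $t^{-\min(\xi,4\xi-2)}$ |
| Theorem 3 | Arbitrary | Point | Exactly $(1/m,1]$ | Formula (4) |

*Table 1: Guarantees for average-reward TD. "Target" is the object to which convergence is proved. Rates at $\xi=1$ need a large enough learning rate constant.*

## 2 Background

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $d(w,W)$ for the distance from $w$ to a set $W$, and $\mathbf 1$ for the all-ones vector. A linear map is Hurwitz if all its eigenvalues have negative real part. For a martingale $M$, $\langle M\rangle$ is the running sum of the conditional variances of its increments. The letter $C$ denotes a constant that is independent of $t$ and may change between lines.

Let $\|Z\|_p\doteq(\mathbb E\|Z\|^p)^{1/p}$. We write $Z_t=\mathcal O_L(a_t)$ if, for every $p<\infty$, there is a $C_p$ with $\|Z_t\|_p\le C_pa_t$ for all $t\ge1$. By Markov's inequality and the Borel–Cantelli lemma, $Z_t=\mathcal O_L(t^{-c})$ implies $Z_t=o(t^{-c+\eta})$ almost surely for every $\eta>0$. Each $\mathcal O_L$ bound below therefore also gives an almost sure rate.

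**Markov Decision Processes.** The state space $\mathcal S$ and action space $\mathcal A$ are finite. From an arbitrary initial distribution, a policy $\pi$ generates $A_t\sim\pi(\cdot|S_t)$, $R_{t+1}=r(S_t,A_t)$ and $S_{t+1}\sim P(\cdot|S_t,A_t)$. The state chain has transition matrix $P_\pi$, stationary distribution $d_\pi$ and expected reward vector $r_\pi$. Let $D_\pi\doteq\operatorname{diag}(d_\pi)$ and $J_\pi\doteq d_\pi^\top r_\pi$.

**Linear Function Approximation.** The matrix $X\in\mathbb R^{|\mathcal S|\times d}$ has rows $x(s)^\top$, and a weight $w$ represents the value estimate $Xw$. For $\gamma\lambda<1$, the eligibility trace is $e_t=\gamma\lambda e_{t-1}+x(S_t)$ with $e_{-1}=0$. We set
$$P_\lambda\doteq(1-\lambda)(I-\gamma\lambda P_\pi)^{-1}P_\pi,\qquad r_\lambda\doteq(I-\gamma\lambda P_\pi)^{-1}r_\pi .$$
All initial estimates are deterministic.

**Discounted Setting.** For $\gamma\in[0,1)$ and $\lambda\in[0,1]$, the update is
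$$w_{t+1}=w_t+\alpha_t\big(R_{t+1}+\gamma x(S_{t+1})^\top w_t-x(S_t)^\top w_t\big)e_t.\tag{Discounted TD}$$
The solution set is $W_*\doteq\{w\mid Aw+b=0\}$, where $A\doteq X^\top D_\pi(\gamma P_\lambda-I)X$ and $b\doteq X^\top D_\pi r_\lambda$.

**Average-Reward Setting.** For $\gamma=1$ and $\lambda\in[0,1)$, the update is
$$\begin{aligned}\delta_t&=R_{t+1}-\hat J_t+x(S_{t+1})^\top w_t-x(S_t)^\top w_t,\\ w_{t+1}&=w_t+\alpha_t\delta_te_t,\qquad \hat J_{t+1}=\hat J_t+\beta_t(R_{t+1}-\hat J_t).\end{aligned}\tag{Average Reward TD}$$
We define $A$ and $W_*$ as before, now with $b\doteq X^\top D_\pi(r_\lambda-\frac{J_\pi}{1-\lambda}\mathbf 1)$. In both settings, $\Gamma$ denotes the orthogonal projection onto $W_*$.

**The Driving Chain.** Both algorithms are driven by the Markov chain $Y_{t+1}\doteq(S_t,A_t,S_{t+1},e_t)$. Its states are written $y=(s,a,s',e)$, with $\|e\|\le\max_s\|x(s)\|/(1-\gamma\lambda)$. Its kernel is $K$, so that $Kf(y)=\mathbb E[f(Y_{t+1})\mid Y_t=y]$. A stationary version $\bar Y_{t+1}=(\bar S_t,\bar A_t,\bar S_{t+1},\bar e_t)$ is obtained from a two-sided stationary trajectory by setting $\bar e_t=\sum_{k\ge0}(\gamma\lambda)^kx(\bar S_{t-k})$.

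We use two facts from Tsitsiklis and Van Roy (1997, 1999). They hold under Assumption 3.1 below and do not involve the rank of $X$.

- **(F1)** We have $v^\top D_\pi(\gamma P_\lambda-I)v\le0$. Equality holds only for $v=0$ if $\gamma<1$, and only for multiples of $\mathbf 1$ if $\gamma=1$.
- **(F2)** For fixed $w$ and $\hat J$, the stationary mean of the TD error times the trace is $Aw+b$ if $\gamma<1$, and $Aw+b-(\hat J-J_\pi)\mathbb E\bar e_0$ if $\gamma=1$.

## 3 Main Results

The matrix $X$ is unrestricted throughout.

**Assumption 3.1.** $P_\pi$ is irreducible and aperiodic.

**Assumption LR.** $\alpha_t=\alpha/(t+t_0)^\xi$ and $\beta_t=c_\beta\alpha_t$, where $\xi\in(0,1]$ and $\alpha,t_0,c_\beta>0$ are arbitrary.

Xie et al. (2025) additionally need $\xi>1/2$ and sufficiently large $\alpha$, $t_0$ and $c_\beta$.

We first separate the motion toward $W_*$ from the motion along it. Let $N\doteq\ker X$ in the discounted setting and $N\doteq\{w\mid Xw\in\operatorname{span}(\mathbf 1)\}$ in the average-reward setting. Let $\Pi$ be the orthogonal projection onto $N^\perp$.

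**Lemma 1.** *Let Assumptions 3.1 and LR hold. Then $W_*=w_*+N$ for a unique $w_*\in N^\perp$. In the discounted setting, define*
$$z_t\doteq\Pi w_t-w_*,\qquad H(z,y)\doteq\big(r(s,a)+(\gamma x(s')-x(s))^\top(w_*+z)\big)\Pi e.$$
*In the average-reward setting, define $z_t=(z^J_t,z^w_t)\doteq(\hat J_t-J_\pi,\ \Pi w_t-w_*)$ and*
$$\begin{aligned}\delta(z,y)&\doteq r(s,a)-J_\pi-z^J+(x(s')-x(s))^\top(w_*+z^w),\\ H(z,y)&\doteq\big(c_\beta(r(s,a)-J_\pi-z^J),\ \delta(z,y)\Pi e\big).\end{aligned}$$

1. *In both settings, $z_{t+1}=z_t+\alpha_tH(z_t,Y_{t+1})$, and $\mathbb EH(z,\bar Y_1)=Bz$ for a Hurwitz map $B$.*
2. *In the discounted setting, $w_t=\Gamma(w_0)+z_t$.*
3. *In the average-reward setting, the vector $q\doteq(I-\Pi)x(s)/(1-\lambda)\in N$ does not depend on $s$. It is nonzero exactly when $\mathbf 1\in\operatorname{col}(X)$, and*
$$w_t=\Gamma(w_0)+z_t^w+u_tq,\qquad u_t\doteq\sum_{k<t}(1-\lambda^{k+1})\alpha_k\delta_k.\tag{1}$$

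The proof is in Appendix B. The description of $W_*$ is due to Wang and Zhang (2024) and Xie et al. (2025), and the projected recursion goes back to Zhang et al. (2021). Our main object is the *offset* $u_t$, which the projection discards.

Let $-\omega$ be the largest real part of an eigenvalue of $B$. The rates below, but not the convergence statements, use the condition
$$\xi<1,\qquad\text{or}\qquad \xi=1\ \text{ and }\ 2\alpha\omega>1.\tag{R}$$
Put $\theta\doteq1/\alpha$ if $\xi=1$ and $\theta\doteq0$ otherwise. Under (R), $B_\theta\doteq B+\frac\theta2I$ is Hurwitz. Define
$$\Omega\doteq\lim_{n\to\infty}\frac1n\operatorname{Cov}\Big(\sum_{k=1}^nH(0,\bar Y_k)\Big),$$
and let $\Sigma$ solve $B_\theta\Sigma+\Sigma B_\theta^\top+\Omega=0$. Then $\operatorname{tr}\Sigma>0$ unless $\Omega=0$.

**Discounted Setting.** Here there is no motion along $W_*$.

**Theorem 1.** *Let Assumptions 3.1 and LR hold. The iterates of (Discounted TD) converge almost surely to $\Gamma(w_0)$. Under (R),*
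$$w_t-\Gamma(w_0)=\mathcal O_L(\sqrt{\alpha_t}),\qquad \mathbb E\|w_t-\Gamma(w_0)\|^2=(\operatorname{tr}\Sigma+o(1))\,\alpha_t .$$

The proof is in Section 5.2.

**Average Reward Setting.** The leading behavior of the offset is governed by
$$\mu\doteq-\mathbb E\big[\delta(0,\bar Y_1)\;x(\bar S_1)^\top\bar e_0\big].\tag{2}$$
At a solution, one update changes the estimated value of the *successor* state by $-\alpha_t\mu$ on average. Define also $Uz\doteq z^w+(z^J/c_\beta)\,q$ and $\sigma^2\doteq\operatorname{tr}(U\Sigma U^\top)$.

**Theorem 2.** *Let Assumptions 3.1 and LR hold, and consider (Average Reward TD).*

*(a) We have $z_t\to0$ almost surely and in every $L^p$. Under (R), $z_t=\mathcal O_L(\sqrt{\alpha_t})$ and*
$$\mathbb E\big[(\hat J_t-J_\pi)^2+d(w_t,W_*)^2\big]=(\operatorname{tr}\Sigma+o(1))\,\alpha_t .$$

*(b) If $\xi>1/2$, then $w_t$ converges almost surely to a random point $w_\infty\in W_*$. Under (R),*
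$$w_t-w_\infty=\mathcal O_L\big(t^{-\xi/2}+\|\mu q\|\,t^{1-2\xi}\big),$$
$$\mathbb E\|w_t-w_\infty\|^2=(\sigma^2+o(1))\,\alpha_t+(1+o(1))\Big(\frac{\alpha^2\|\mu q\|}{2\xi-1}\Big)^2t^{2-4\xi}.\tag{3}$$

Part (a) is proved in Section 5.2 and part (b) in Section 5.3.

When $\mu q\ne0$ and $\sigma^2>0$, the dominant term in (3) switches at $\xi=2/3$. For $\xi\in(1/2,1)$, both $\xi$ and $4\xi-2$ exceed the exponent $2\xi-1$ of Xie et al. (2025). At $\xi=1$, their logarithm is removed.

The next theorem covers all $\xi\in(0,1]$. An *instance* is a tuple $(P,r,\pi,X,\lambda,c_\beta)$. It does not include $\alpha$, $t_0$, $\xi$ or the initial conditions.

**Theorem 3.** *Every instance satisfying Assumption 3.1 determines indices $m_1\in\{2,3,\dots,\infty\}$ and $m_2\in\{4,5,\dots,\infty\}$, together with numbers $\mu_{m_1}\neq0$ and $\nu_{m_2}>0$ when the indices are finite. Its order $m\doteq\min(m_1,m_2)$ equals $2$ if and only if $\mu q\neq0$. Under Assumption LR, the iterates of (Average Reward TD) satisfy the following.*

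*(a) If $\xi>1/m$, then $w_t$ converges to some $w_\infty\in W_*$, almost surely and in every $L^p$. Under (R),*
$$\mathbb E\|w_t-w_\infty\|^2=(\sigma^2+o(1))\,\alpha_t+(1+o(1))\|q\|^2\Big[\Big(\mu_{m_1}\sum_{k\ge t}\alpha_k^{m_1}\Big)^2+\nu_{m_2}\sum_{k\ge t}\alpha_k^{m_2}\Big],\tag{4}$$
*where a term with an infinite index is omitted.*

*(b) If $\xi\le1/m$, then $\sup_t\|w_t\|=\infty$ almost surely and $\mathbb E\|w_t\|^2\to\infty$. If moreover $m=2$, then $w_t/\sum_{k<t}\alpha_k^2\to\mu q$ almost surely.*

The proof is in Section 5.3, and it constructs all coefficients by an explicit recursion.

For finite $m$, the theorem says that the weights converge exactly when $\sum_t\alpha_t^m<\infty$. In case (b), the weights are unbounded although their distance to $W_*$ tends to zero. No guarantee on the distance to the set can detect this.

Since $\mu$ is linear in $r$, the case $m=2$ holds for almost all reward functions as soon as it holds for one. For tabular TD(0), equation (2) becomes
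$$\mu=\sum_{s,a}d_\pi(s)\pi(a|s)P(s|s,a)\big(J_\pi-r(s,a)\big).$$
All the other orders occur as well.

**Theorem 4.** *For every integer $m\ge2$, there is a tabular instance with $\lambda=0$ and $m$ states whose order is $m$. There are also tabular instances of order $\infty$.*

The proof is in Section 6. The possible critical exponents are therefore exactly $\frac12,\frac13,\frac14,\dots$ and $0$.

**Stochastic Approximation.** The moment bounds come from a general result, whose notation is local to this paragraph and its proof. Let $\{Y_t\}$ be a Markov chain with kernel $K$, and consider
$$w_{t+1}=w_t+\alpha_tH(w_t,Y_{t+1})\tag{SA}$$
in a finite-dimensional inner product space.

- **A1.** $H$ is Lipschitz in $w$, uniformly in $y$.
- **A2.** $\{Y_t\}$ has a stationary distribution. We write $h(w)$ for the mean of $H(w,\cdot)$ under it.
- **A3.** $W_*$ is a nonempty closed convex set, with projection $\Gamma$.
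- **A4.** For some $\kappa>0$, $\langle w_t-\Gamma(w_t),h(w_t)\rangle\le-\frac\kappa2d(w_t,W_*)^2$ almost surely.
- **A5.** For some $\tau\in(0,1)$, all $w,y$ and all $n\ge1$,
$$\|H(w,y)\|\le C(1+d(w,W_*)),\qquad\|K^nH(w,y)-h(w)\|\le C\tau^n(1+d(w,W_*)).$$

These conditions follow from Assumptions A1–A5 of Xie et al. (2025). Their A5 uses $\|Xw\|$ for a matrix $X$ that is bounded on $W_*$, and then $\|Xw\|\le C(1+d(w,W_*))$.

**Theorem 5.** *Let A1–A5 and LR hold. If $\xi<1$, let $\zeta=\xi$. If $\xi=1$, let $\zeta\in(0,1]$ satisfy $\zeta<\alpha\kappa$. For every $p<\infty$, there is a $C_p$ independent of $w_0$ such that, for all $t\ge1$,*
$$\|d(w_t,W_*)\|_p\le C_p\big(1+d(w_0,W_*)\big)\,t^{-\zeta/2}.$$

The proof is in Section 5.1.

Assumptions A1–A5 alone cannot give (3). They allow $H(w,y)=(-w^{(1)},y)$ with independent random signs $y$ and $W_*=\{0\}\times\mathbb R$. For $\xi>1/2$, the second coordinate then has mean squared distance of order $t^{1-2\xi}$ to its limit. The faster rate of TD comes from a cancellation specific to the algorithm (Lemma 6).

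## 4 Related Works

This paper builds on Wang and Zhang (2024), who prove almost sure convergence of discounted TD to the solution set, and on the rates of Xie et al. (2025). The latter list $L^p$ and almost sure rates as open directions. Bounds free of the feature conditioning (Kobeissi and Berthier, 2026; Lee and Orabona, 2026) address a different question, for discounted TD(0).

In the average-reward setting, Zhang et al. (2021), Chen et al. (2025), Haque and Maguluri (2025) and Kim et al. (2025) remove the constant direction through a projection or a seminorm. Tian et al. (2026) obtain a deterministic limit by designing new algorithms. The result of Blaser and Zhang (2026) is closest to Theorem 3. They use $\beta_t=1/t$ instead of $\beta_t\propto\alpha_t$, so their theorem is not a special case of ours. We know of no earlier rate to the limit, or necessary condition for its existence, for unmodified (Average Reward TD) with $\mathbf 1\in\operatorname{col}(X)$.

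For stochastic approximation with a unique equilibrium, sharp moment bounds and covariance asymptotics are well developed (Chen et al., 2020; Durmus et al., 2021; Lauand and Meyn, 2024; Kong and Srikant, 2026). In particular, Lauand and Meyn (2024) show that square summable learning rates are unnecessary there. After Lemma 1, Theorems 1 and 2(a) are results of this known type. Our main contributions are Theorems 2(b), 3 and 4.

Several of our tools have precedents.

- Correcting a Lyapunov function with a solution of Poisson's equation is the perturbed test function method (Benveniste et al., 1990; Kushner and Yin, 2003). Liu et al. (2026) use it to obtain rates for contractive updates.
- Expansions in powers of a constant step size appear in Talay and Tubaro (1990) and, for Markovian linear stochastic approximation, in Huo et al. (2023).
- A second-order drift along a set of minimizers is known for stochastic gradient descent (Blanc et al., 2020; Li et al., 2022).
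- Differential TD, a different algorithm, has an exact conservation law linking its reward estimate to the sum of its values (Wan et al., 2021). Lemma 6 is an approximate analogue, and its error term determines the order $m$.

## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 5

Write $d_t\doteq d(w_t,W_*)$. By A5,
$$\|w_{t+1}-w_t\|\le C\alpha_t(1+d_t).\tag{5}$$
On any fixed initial time interval, we thus have $1+d_t\le C(1+d_0)$ deterministically. It suffices to treat large $t$, where $\alpha_t\le1$.

Define $g(w,y)\doteq\sum_{n\ge1}(K^nH(w,y)-h(w))$. The assumptions do not guarantee that $g$ is Lipschitz in $w$, but the following weaker continuity is enough.

**Lemma 2.** *We have $K(H+g)=h+g$, $\|g(w,y)\|\le C(1+d(w,W_*))$, and*
$$\|g(w_{t+1},y)-g(w_t,y)\|\le C\sqrt{\alpha_t}\,(1+d_t).$$

The proof is in Appendix C.1. Fix an integer $p\ge1$, and set
$$V(w)\doteq d(w,W_*)^{2p},\qquad \tilde V_t\doteq V(w_t)+\alpha_t\langle\nabla V(w_t),g(w_t,Y_t)\rangle .$$

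**Lemma 3.** *For every $\eta>0$ and all sufficiently large $t$,*
$$V(w_t)\le2\tilde V_t+C\alpha_t^p,\qquad \mathbb E\tilde V_{t+1}\le\big(1-(p\kappa-\eta)\alpha_t\big)\mathbb E\tilde V_t+C_\eta\alpha_t^{p+1}.$$
*The constants and the time threshold do not depend on $w_0$.*

The proof is in Appendix C.2.

Let $b_t\doteq(t+t_0)^{-p\zeta}$. Then $b_{t+1}\ge(1-\frac{p\zeta}{t+t_0})b_t$ and $\alpha_t^p\le Cb_t$. By the choice of $\zeta$, there are $\eta,c>0$ such that, for large $t$,
$$1\ge(p\kappa-\eta)\alpha_t\ge\frac{p\zeta}{t+t_0}+c\alpha_t .$$
If $\mathbb E\tilde V_t\le Db_t$, Lemma 3 gives $\mathbb E\tilde V_{t+1}\le Db_{t+1}-(cD-C)\alpha_tb_t$. Take $D$ to be a large multiple of $(1+d_0)^{2p}$. Induction then gives $\mathbb E\tilde V_t\le Db_t$ for all large $t$, and the first inequality of Lemma 3 completes the proof. ∎

### 5.2 Proofs of Theorems 1 and 2(a)

Let $\mathcal C$ be the algebra of real functions of $y=(s,a,s',e)$ that are Lipschitz in $e$. We equip it with the norm $|f|_{\mathcal C}\doteq\sup|f|+\operatorname{Lip}_e(f)$.

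**Lemma 4.** *There is a $\tau\in(0,1)$ such that $|K^nf-\mathbb Ef(\bar Y_1)|_{\mathcal C}\le C\tau^n|f|_{\mathcal C}$ for all $f\in\mathcal C$ and $n\ge0$.*

The proof is in Appendix D.1.

We apply Theorem 5 to $\{z_t\}$ with target set $\{0\}$. The map $H$ of Lemma 1 is affine in $z$ with coefficients in $\mathcal C$. Hence A1–A3 hold, and Lemma 4 gives A5.

For $0<\omega'<\omega$, the map $B+\omega'I$ is Hurwitz. Lyapunov's equation then gives an inner product in which $\langle z,Bz\rangle\le-\omega'\langle z,z\rangle$. So A4 holds with $\kappa=2\omega'$, whatever the value of $c_\beta$.

By equivalence of norms, $z_t=\mathcal O_L(t^{-\zeta/2})$ for some $\zeta>0$, and we can take $\zeta=\xi$ under (R). It remains to identify the constant.

**Lemma 5.** *Under (R), $\mathbb E[z_tz_t^\top]/\alpha_t\to\Sigma$ and $\mathbb Ez_t/\sqrt{\alpha_t}\to0$.*

The proof is in Appendix D.2. Both results now follow from Lemma 1 and the identity $d(w_t,W_*)=\|\Pi w_t-w_*\|$. ∎

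### 5.3 Proofs of Theorems 3 and 2(b)

If $q=0$, set $m_1=m_2=\infty$. All claims then follow from (1) and Section 5.2. We assume $q\neq0$ from now on.

For $j\ge1$, the symbol $\mathcal R_j$ denotes any sequence that converges almost surely to a limit with all moments finite and differs from that limit by $\mathcal O_L(\alpha_t^j)$. This class is closed under addition. It contains every sequence that is $\mathcal O_L(\alpha_t^j)$. It also contains the partial sums of every series with terms $\mathcal O_L(\alpha_k^j/k)$, because $\sum_{k\ge t}\alpha_k^j/k\le C\alpha_t^j$.

**Step 1: Cancellation of the first order.** The increments of $u_t$ have size $\alpha_t$, but they telescope up to terms of size $\alpha_t^2$.

**Lemma 6.** *Let $\psi(z,y)\doteq-\delta(z,y)\,x(s')^\top\Pi e$. Then $\mathbb E\psi(0,\bar Y_1)=\mu$ and*
$$u_t=\frac{z_t^J}{c_\beta}+\sum_{k=1}^{t-1}\alpha_k^2\,\psi(z_k,Y_{k+1})+\mathcal R_1 .$$

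The proof is in Appendix E.1.

**Step 2: Expansion to all orders.** Let $\mathcal P$ be the algebra of functions $F(\epsilon,z,y)$ that are polynomials in $(\epsilon,z)$ with coefficients in $\mathcal C$. The scalar $\epsilon$ stands for the learning rate, and $K$ acts on the coefficients.

For $\Psi\in\mathcal P$ and an integer $i\ge2$, define the martingale
$$M_t[i,\Psi]\doteq\sum_{k=1}^{t-1}\alpha_k^i\big(\Psi(\alpha_k,z_k,Y_{k+1})-K\Psi(\alpha_k,z_k,Y_k)\big).$$
Its increments are $\mathcal O_L(\alpha_k^i)$, since $z_k=\mathcal O_L(1)$. Their supremum therefore has all moments, as one sees by summing their $p$-th powers for large $p$. Moreover,
$$\langle M[i,\Psi]\rangle_t=\sum_{k=1}^{t-1}\alpha_k^{2i}\,\Theta_\Psi(\alpha_k,z_k,Y_k),\qquad\Theta_\Psi\doteq K(\Psi^2)-(K\Psi)^2\in\mathcal P.\tag{6}$$

**Lemma 7.** *For each $F\in\mathcal P$ and $j\ge0$, there are $c_j(F)\in\mathbb R$ and $\Phi_j(F)\in\mathcal P$, determined by $F$ and the instance, with the following properties.*

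1. *Each $c_j$ is linear, $c_0(F)=\mathbb EF(0,0,\bar Y_1)$, and $c_j(\epsilon^nF)=0$ for $j<n$.*
2. *For all integers $i\ge2$ and $n\ge1/\xi$,*
$$\sum_{k=1}^{t-1}\alpha_k^iF(\alpha_k,z_k,Y_k)=\sum_{k=1}^{t-1}\sum_{j<n}c_j(F)\,\alpha_k^{i+j}+M_t\Big[i,\sum_{j<n}\epsilon^j\Phi_j(F)\Big]+\mathcal R_{i-1}.$$

The proof is in Appendix E.2. By (6), the lemma also applies to the conditional variance of the martingale it produces. This has the following consequence.

**Lemma 8.** *If $M[i,\Psi]$ converges almost surely, then it converges in every $L^p$.*

The proof is in Appendix E.3.

**Step 3: Definition of the order.** Let $\Psi_n\doteq\psi+\sum_{j<n}\epsilon^j\Phi_j(K\psi)$. Define
$$\mu_{2+j}\doteq c_j(K\psi),\qquad \nu_{4+j}\doteq c_j(\Theta_{\Psi_n})\quad\text{for any }n>j .$$
The second definition does not depend on $n$. Indeed, $\epsilon^n$ divides $\Psi_{n+1}-\Psi_n$, so it also divides $\Theta_{\Psi_{n+1}}-\Theta_{\Psi_n}$. All these numbers depend only on the instance.

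Let $m_1$ and $m_2$ be the first indices with $\mu_j\ne0$ and $\nu_j\ne0$ respectively, or $\infty$ if there is none. Since $\mu_2=\mu$ and $m_2\ge4$, we have $m=2$ exactly when $\mu\ne0$.

Fix $n\ge1/\xi$ that also exceeds whichever of $m_1,m_2$ are finite, and let $M\doteq M[2,\Psi_n]$. Lemmas 6 and 7 give
$$u_t=z_t^J/c_\beta+\Lambda_t+M_t+\mathcal R_1,\qquad \Lambda_t\doteq\sum_{k=1}^{t-1}\sum_{j=2}^{n+1}\mu_j\alpha_k^j,\tag{7}$$
$$\langle M\rangle_t=\Lambda'_t+M'_t+\mathcal R_3,\qquad \Lambda'_t\doteq\sum_{k=1}^{t-1}\sum_{j=4}^{n+3}\nu_j\alpha_k^j,\tag{8}$$
where $M'$ has the form $M[4,\cdot]$.

The increments of $\Lambda$ and $\Lambda'$ are asymptotic to $\mu_{m_1}\alpha_k^{m_1}$ and $\nu_{m_2}\alpha_k^{m_2}$. They vanish identically when the corresponding index is infinite. Taking expectations in (8) gives
$$\mathbb EM_t^2=\Lambda'_t+\text{const}+\mathcal O(\alpha_t^3).\tag{9}$$
If $m_2<\infty$, applying (9) with $\xi=1/m_2$ shows that $\nu_{m_2}>0$.

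**Step 4: Divergence for $\xi\le1/m$.** By Lemma 9 in Appendix A, $M$ and $M'$ each have probability zero of tending to $+\infty$ or to $-\infty$.

Suppose first that $\xi\le1/m_1$. Then $\Lambda_t$ tends to $+\infty$ or to $-\infty$. If $u_t$ were bounded, (7) would force $M_t$ to tend to the opposite infinity. Hence $u_t$ is almost surely unbounded. Also $|\mathbb Eu_t|\to\infty$.

Otherwise, $\Lambda_t$ converges and $\xi\le1/m_2$, so $\Lambda_t'\to\infty$. The same argument applied to (8) gives $\langle M\rangle_\infty=\infty$ almost surely. By Lemma 9, $M_t$ is almost surely unbounded, and so is $u_t$. By (7) and (9), $\mathbb Eu_t^2\to\infty$.

In both cases, (1) transfers the conclusions to $w_t$.

Now let $m=2$, and write $a_t\doteq\sum_{k<t}\alpha_k^2\to\infty$. Then $\Lambda_t/a_t\to\mu$. Furthermore,
$$\sum_k\frac{\mathbb E(M_{k+1}-M_k)^2}{a_{k+1}^2}\le C\sum_k\frac{a_{k+1}-a_k}{a_{k+1}^2}<\infty .$$
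Martingale convergence and Kronecker's lemma give $M_t/a_t\to0$ almost surely. Hence $w_t/a_t\to\mu q$.

**Step 5: Convergence for $\xi>1/m$.** Now $\Lambda_t$ and $\Lambda'_t$ both converge. By (9), $M$ is bounded in $L^2$ and converges almost surely. By Lemma 8, it converges in every $L^p$. Equations (1) and (7) then show that $w_t\to w_\infty\doteq\Gamma(w_0)+u_\infty q\in W_*$ in both senses, and that
$$w_t-w_\infty=Uz_t-(\Lambda_\infty-\Lambda_t)\,q-(M_\infty-M_t)\,q+\mathcal O_L(\alpha_t).\tag{10}$$

Assume (R). By Lemma 5, the first term has second moment $(\sigma^2+o(1))\alpha_t$. By the same lemma, its expected inner product with the second term is $o(\sqrt{\alpha_t})\,|\Lambda_\infty-\Lambda_t|$. The martingale tail is orthogonal to both terms, and (9) gives
$$\mathbb E(M_\infty-M_t)^2=\Lambda'_\infty-\Lambda'_t+\mathcal O(\alpha_t^3).$$
The last term of (10) is $o(\sqrt{\alpha_t})$ in $L^2$. Expanding the square gives (4), which completes the proof of Theorem 3.

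Finally, let $\xi>1/2$. Then $\xi>1/m$ for every instance. We have
$$\Lambda_\infty-\Lambda_t=\mu\sum_{k\ge t}\alpha_k^2+\mathcal O(t^{1-3\xi}),\qquad M_\infty-M_t=\mathcal O_L(t^{1/2-2\xi}),$$
where the second bound uses Lemma 10. Both $t^{1-3\xi}$ and $t^{1/2-2\xi}$ are $o(t^{-\xi/2})$, and $\sum_{k\ge t}\alpha_k^2\sim\alpha^2t^{1-2\xi}/(2\xi-1)$. Substituting into (10) and (4) proves Theorem 2(b). ∎

## 6 Examples

This section proves Theorem 4. Fix an integer $m\ge2$ and let $\ell\doteq m-2$. Take $X=I$, $\lambda=0$, $c_\beta=1$, a single action, and states $\{0,1,\dots,\ell+1\}$.

From state $0$, the chain moves to $0$ or $1$ with equal probability. Elsewhere it follows the path $1\to2\to\dots\to\ell+1\to0$. The rewards are
$$r(0)=0,\qquad r(i+1)=(-1)^{\ell-i}\binom{\ell}{i}\quad(0\le i\le\ell).$$
The order depends only on the instance. We may therefore take $S_0=0$, $w_0=0$, $\hat J_0=0$, $\alpha_0<1$ and $\xi<1$.

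**An identity for the sum of the weights.** Let $I_t\doteq\mathbb I\{S_{t+1}=S_t\}$. Self-transitions occur only at state $0$, so
$$(w_{t+1}-w_t)(S_{t+1})=\alpha_t\delta_tI_t=-\alpha_t\hat J_tI_t.$$
Also $\mathbf 1^\top w_t=\sum_{k<t}\alpha_k\delta_k$. Summing identity (15) of Appendix E.1 with $v_t=w_t$ gives
$$\mathbf 1^\top w_t=\hat J_t+\alpha_tw_t(S_t)+\sum_{k<t}(\alpha_k-\alpha_{k+1})w_{k+1}(S_{k+1})+\sum_{k<t}\alpha_k^2\hat J_kI_k .\tag{11}$$

**The reward estimate at state $0$.** An excursion that returns to $0$ at time $k$ contributes the following deterministic amount to $\hat J_k$:
$$b_k\doteq\sum_{i=0}^{\ell}r(i+1)\,\alpha_{k-\ell-1+i}\prod_{j=i+1}^{\ell}(1-\alpha_{k-\ell-1+j})=\alpha_k^{\ell+1}+\mathcal O(\alpha_k/k).$$
For the last equality, replace each learning rate by $\alpha_k$ and use the binomial theorem. On the event $\{S_t=0\}$,
$$\hat J_t=\sum_{k=\ell+2}^t\mathbb I\{S_{k-1}=\ell+1\}\,b_k\prod_{j=k}^{t-1}(1-\alpha_j).$$

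For $c\ge0$, let $y_t\doteq\sum_{k=\ell+2}^t\alpha_kk^{-c}\prod_{j=k}^{t-1}(1-\alpha_j)$. Then $y_{t+1}=(1-\alpha_t)y_t+\alpha_{t+1}(t+1)^{-c}$. Since $1/t=o(\alpha_t)$, Lemma 11 applied to $t^cy_t-1$ gives $y_t\sim t^{-c}$.

Moreover, for $\ell+2\le k\le t$,
$$\Pr(S_{k-1}=\ell+1,\ I_t=1)=\tfrac14P_\pi^{k-\ell-2}(0,0)\,P_\pi^{t-k}(0,0).$$
This is bounded below by a positive constant, because $P_\pi^n(0,0)$ is positive for all $n$ and tends to $d_\pi(0)$. Hence, for some $c'>0$ and all large $t$,
$$|\hat J_t|I_t\le C(\alpha_t^\ell+1/t),\qquad \mathbb E[\hat J_tI_t]\ge c'\alpha_t^\ell-C/t.\tag{12}$$

**The order is at most $m$.** Take $\xi=1/m$. By (12), the mean of the last sum in (11) diverges. If $w_t$ were bounded in $L^2$, all other terms in (11) would have bounded means. So $w_t$ is unbounded in $L^2$, and Theorem 3(a) shows that the order is at most $m$.

**The order is at least $m$.** Take any $\xi\in(1/m,1)$. By (12), the last sum in (11) is bounded. We have $w_t=\Pi w_t+\frac1m(\mathbf 1^\top w_t)\mathbf 1$, and $\Pi w_t$ is bounded in $L^2$ by Theorem 2(a). The coefficients of the weights on the right side of (11) sum to $\alpha_0$. Therefore
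$$\max_{k\le t}\|\mathbf 1^\top w_k\|_2\le C+\frac{\alpha_0}{m}\max_{k\le t}\|\mathbf 1^\top w_k\|_2 .$$
So $w_t$ is bounded in $L^2$ for every such $\xi$. By Theorem 3(b), the order is at least $m$.

**Infinite order.** Keep $X=I$, $\lambda=0$ and $c_\beta=1$, and take any irreducible aperiodic chain without self-transitions. Then (11) holds with its last sum equal to zero. The preceding argument gives boundedness in $L^2$ for all $\xi\in(0,1)$, so the order is infinite. ∎

## 7 Conclusion

We have determined when linear TD($\lambda$) with arbitrary features and polynomial learning rates converges to a point, and at what rate. In the average-reward setting, the motion along the solution set cancels to first order. The first surviving order decides between convergence and almost sure unboundedness.

The analysis has two limitations. The cancellation uses $\beta_t\propto\alpha_t$, and other pairs of schedules may have different thresholds. In addition, while the leading asymptotic constants are exact, we have not tracked how the finite-time constants depend on the conditioning of the features.

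## A Auxiliary Lemmas

These three lemmas are classical. Throughout, $M$ is a real martingale that starts at zero and has increments $\Delta M_k$.

**Lemma 9.** *Suppose $\mathbb E\sup_k|\Delta M_k|^2<\infty$. Almost surely, either $M$ converges to a finite limit and $\langle M\rangle_\infty<\infty$, or $\sup_tM_t=+\infty$ and $\inf_tM_t=-\infty$.*

*Proof.* Stop $M$ when it first exceeds an integer $b>0$. The stopped martingale is bounded above by the integrable variable $b+\sup_k|\Delta M_k|$, so it converges. Hence $M$ converges on $\{\sup M<\infty\}$ and, by symmetry, on $\{\inf M>-\infty\}$.

Stopping instead when $|M|$ first exceeds $b$ gives a martingale bounded in $L^2$. Hence $\langle M\rangle_\infty<\infty$ almost surely on $\{\sup|M|\le b\}$, for every $b$. ∎

**Lemma 10** (Burkholder's inequalities; Hall and Heyde, 1980, Theorems 2.10 and 2.11). *For $p\ge2$,*
$$\|M_t\|_p^2\le C_p\sum_{k\le t}\|\Delta M_k\|_p^2,\qquad \mathbb E|M_t|^p\le C_p\Big(\mathbb E\langle M\rangle_t^{p/2}+\mathbb E\max_{k\le t}|\Delta M_k|^p\Big).$$

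The first bound combines their Theorem 2.10 with Minkowski's inequality.

**Lemma 11.** *Let $T$ be Hurwitz. If a deterministic sequence satisfies $y_{t+1}=(I+\alpha_tT)y_t+o(\alpha_t)(1+\|y_t\|)$, then $y_t\to0$.*

*Proof.* In the norm given by Lyapunov's equation for $T$, we have $\|y_{t+1}\|\le(1-c\alpha_t)\|y_t\|+o(\alpha_t)$ for some $c>0$ and all large $t$. The claim follows from $\sum_t\alpha_t=\infty$. ∎

## B Proofs in Section 3

### B.1 Proof of Lemma 1

Both $A$ and $A^\top$ vanish on $N$, and $b\perp N$. This is immediate for $\gamma<1$. For $\gamma=1$, it follows from
$$(P_\lambda-I)\mathbf 1=0,\qquad d_\pi^\top(P_\lambda-I)=0,\qquad d_\pi^\top r_\lambda=\frac{J_\pi}{1-\lambda}.$$
By (F1), $w^\top Aw<0$ for every nonzero $w\in N^\perp$. So $A$ restricts to a Hurwitz map $A_\perp$ on $N^\perp$, and $W_*=w_*+N$ with $w_*=-A_\perp^{-1}b$. In particular, $\Gamma(w_0)=w_*+(I-\Pi)w_0$.

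For $\gamma<1$, every $x(s)$ lies in $N^\perp$. For $\gamma=1$, every difference $x(s')-x(s)$ lies in $N^\perp$. In both cases, the TD error depends on $w_t$ only through $\Pi w_t$, which gives the recursion for $z_t$. By (F2), the two settings have respectively
$$B=A_\perp,\qquad B=\begin{bmatrix}-c_\beta&0\\-\Pi\,\mathbb E\bar e_0&A_\perp\end{bmatrix}.$$
Both maps are Hurwitz, the second because it is block triangular.

For $\gamma<1$, we have $(I-\Pi)e_t=0$, which proves part 2.

For $\gamma=1$, the vector $q$ does not depend on $s$, because $x(s')-x(s)\perp N$. It is nonzero exactly when some $w\in N$ has $Xw\ne0$, that is, when $\mathbf 1\in\operatorname{col}(X)$. Finally, $(I-\Pi)e_t=(1-\lambda^{t+1})q$. Summing the updates gives (1). ∎

## C Proofs in Section 5.1

### C.1 Proof of Lemma 2

The first two claims follow from A5 and the series defining $g$. For the third, consider the $n$-th term of $g(w_{t+1},y)-g(w_t,y)$. By A1 and (5), its norm is at most $C\alpha_t(1+d_t)$. By A5 and (5), it is also at most $C\tau^n(1+d_t)$. It is therefore bounded by the geometric mean $C\sqrt{\alpha_t}\,\tau^{n/2}(1+d_t)$, which is summable in $n$. ∎

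### C.2 Proof of Lemma 3

Define
$$\varrho_t\doteq d_t+\sqrt{\alpha_t},\qquad E_t\doteq\sqrt{\alpha_t}\,(1+d_t)\,\varrho_t^{2p-1}.$$
Since $\alpha_t\le1$ and $\sqrt{\alpha_t}(1+d_t)\le\varrho_t$,
$$\alpha_t(1+d_t)^2\varrho_t^{2p-2}\le E_t,\qquad\alpha_t(1+d_t)\varrho_t^{2p-1}\le E_t.\tag{13}$$
Also $E_t\le C(\sqrt{\alpha_t}d_t^{2p-1}+\sqrt{\alpha_t}d_t^{2p}+\alpha_t^p+\alpha_t^pd_t)$. By Young's inequality, for every $\eta>0$ and all large $t$,
$$E_t\le\eta V(w_t)+C_\eta\alpha_t^p.\tag{14}$$

The gradient of $\frac12d(w,W_*)^2$ is $w-\Gamma(w)$, and this map is 1-Lipschitz (Beck, 2017, Examples 3.31 and 5.5). Hence
$$\nabla V(w)=2p\,\|w-\Gamma(w)\|^{2p-2}(w-\Gamma(w)).$$
By (5), $d(\cdot,W_*)\le C\varrho_t$ on the segment from $w_t$ to $w_{t+1}$. On that segment, $\nabla V$ therefore has norm at most $C\varrho_t^{2p-1}$ and Lipschitz constant at most $C\varrho_t^{2p-2}$.

By Lemma 2 and (13), $|\tilde V_t-V(w_t)|\le CE_t$. Together with (14), this proves the first claim.

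For the second claim, Taylor's theorem, (5) and (13) give
$$V(w_{t+1})\le V(w_t)+\alpha_t\langle\nabla V(w_t),H(w_t,Y_{t+1})\rangle+C\alpha_tE_t .$$
In the correction term $\alpha_{t+1}\langle\nabla V(w_{t+1}),g(w_{t+1},Y_{t+1})\rangle$, we make three replacements.

1. Replacing $\alpha_{t+1}$ by $\alpha_t$ costs at most $C\alpha_t^2(1+d_t)\varrho_t^{2p-1}$, since $\alpha_t-\alpha_{t+1}\le C\alpha_t^2$.
2. Replacing $\nabla V(w_{t+1})$ by $\nabla V(w_t)$ costs at most $C\alpha_t^2(1+d_t)^2\varrho_t^{2p-2}$.
3. Replacing $g(w_{t+1},\cdot)$ by $g(w_t,\cdot)$ costs at most $C\alpha_t^{3/2}(1+d_t)\varrho_t^{2p-1}$, by Lemma 2.

Each cost is at most $C\alpha_tE_t$. Using $K(H+g)=h+g$, then A4, and then $|\tilde V_t-V(w_t)|\le CE_t$, we obtain
$$\begin{aligned}\mathbb E[\tilde V_{t+1}\mid Y_1,\dots,Y_t]&\le\tilde V_t+\alpha_t\langle\nabla V(w_t),h(w_t)\rangle+C\alpha_tE_t\\&\le\tilde V_t-p\kappa\alpha_tV(w_t)+C\alpha_tE_t\\&\le(1-p\kappa\alpha_t)\tilde V_t+C\alpha_tE_t .\end{aligned}$$
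By (14) and the first claim, $E_t\le2\eta\tilde V_t+C_\eta\alpha_t^p$. Taking expectations and rescaling $\eta$ completes the proof. ∎

## D Proofs in Section 5.2

### D.1 Proof of Lemma 4

Start two copies of the chain from points that differ only in $e$, and give them the same states and actions. The difference between their traces contracts by $\gamma\lambda$ at each step. Hence $\operatorname{Lip}_e(K^nf)\le(\gamma\lambda)^n\operatorname{Lip}_e(f)$.

For $n\ge1$, $K^nf$ depends only on $(s',e)$. It is thus uniformly within $C(\gamma\lambda)^n|f|_{\mathcal C}$ of the function $f_n(s')$ obtained by setting $e=0$. By stationarity, $\mathbb Ef(\bar Y_1)$ is within the same distance of $d_\pi^\top f_n$.

By Assumption 3.1, $\sup|K^nf_n-d_\pi^\top f_n|\le C\tau_0^n\sup|f|$ for some $\tau_0\in(0,1)$. Combining these estimates gives
$$\sup|K^{2n}f-\mathbb Ef(\bar Y_1)|\le C\big((\gamma\lambda)^n+\tau_0^n\big)|f|_{\mathcal C}.$$
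Odd powers follow because $K$ does not increase the supremum norm. ∎

### D.2 Proof of Lemma 5

Let $g(z,y)\doteq\sum_{n\ge1}(K^nH(z,y)-Bz)$. By Lemma 4, $g$ is affine in $z$ with coefficients in $\mathcal C$. Define
$$\chi(z,y,y')\doteq H(z,y')+g(z,y')-Bz-g(z,y).$$
Since $K(H+g)=Bz+g$, the variables $\chi_{t+1}\doteq\chi(z_t,Y_t,Y_{t+1})$ are martingale differences.

Because $z_t\to0$ in $L^2$, Lemma 4 shows that $\mathbb E[\chi_{t+1}\chi_{t+1}^\top]$ converges to the covariance of $\chi(0,\bar Y_1,\bar Y_2)$. The stationary martingale differences $\chi(0,\bar Y_t,\bar Y_{t+1})$ differ from $H(0,\bar Y_{t+1})$ by bounded telescoping terms. So the limit defining $\Omega$ exists and equals this covariance.

The corrected error $\tilde z_t\doteq z_t+\alpha_tg(z_t,Y_t)$ is $\mathcal O_L(\sqrt{\alpha_t})$ and satisfies
$$\tilde z_{t+1}=(I+\alpha_tB)\tilde z_t+\alpha_t\chi_{t+1}+\mathcal O_L(\alpha_t^2).$$
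Let $\Sigma_t\doteq\mathbb E[\tilde z_t\tilde z_t^\top]/\alpha_t$ and $y_t\doteq\mathbb E\tilde z_t/\sqrt{\alpha_t}$, both of which are bounded. Since $\alpha_t/\alpha_{t+1}=1+\theta\alpha_t+o(\alpha_t)$,
$$\Sigma_{t+1}=\Sigma_t+\alpha_t(B_\theta\Sigma_t+\Sigma_tB_\theta^\top+\Omega)+o(\alpha_t),\qquad y_{t+1}=(I+\alpha_tB_\theta)y_t+o(\alpha_t).$$
The map $Z\mapsto B_\theta Z+ZB_\theta^\top$ is Hurwitz. Lemma 11 therefore gives $\Sigma_t\to\Sigma$ and $y_t\to0$. As $\tilde z_t-z_t=\mathcal O_L(\alpha_t)$, the same limits hold for $z_t$. ∎

## E Proofs in Section 5.3

### E.1 Proof of Lemma 6

Let $v_t$ be either $Xw_t$ or $X\Pi w_t$. In both cases, $\delta_t=R_{t+1}-\hat J_t+v_t(S_{t+1})-v_t(S_t)$. Put $Q_t\doteq\hat J_t/c_\beta+\alpha_tv_t(S_t)$. Since $\beta_t=c_\beta\alpha_t$,
$$Q_{t+1}-Q_t=\alpha_t(R_{t+1}-\hat J_t)+\alpha_{t+1}v_{t+1}(S_{t+1})-\alpha_tv_t(S_t).$$
Rearranging gives the exact identity
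$$\alpha_t\delta_t=Q_{t+1}-Q_t+(\alpha_t-\alpha_{t+1})\,v_{t+1}(S_{t+1})-\alpha_t\,(v_{t+1}-v_t)(S_{t+1}).\tag{15}$$

Now take $v_t=X\Pi w_t$. The last term of (15), including its sign, equals $\alpha_t^2\psi(z_t,Y_{t+1})$. By Theorem 2(a), $v_t$ and $\delta_t$ are $\mathcal O_L(1)$. Hence $Q_t=z_t^J/c_\beta+\mathcal R_1$. Also, both $(\alpha_t-\alpha_{t+1})v_{t+1}(S_{t+1})$ and $\lambda^{t+1}\alpha_t\delta_t$ are $\mathcal O_L(\alpha_t/t)$. Summing (15) gives the formula for $u_t$.

Finally, $x(\bar S_1)^\top(I-\Pi)\bar e_0=(1-\lambda)\|q\|^2$ is constant, and $\mathbb E\delta(0,\bar Y_1)=0$ by stationarity. Removing $\Pi$ from $\psi(0,\cdot)$ therefore leaves its stationary mean unchanged, so that mean is $\mu$. ∎

### E.2 Proof of Lemma 7

For $G\in\mathcal P$, define $G^+(\epsilon,z,y)\doteq G(\epsilon,z+\epsilon H(z,y),y)$. Then $G^+\in\mathcal P$ and
$$G^+(\alpha_k,z_k,Y_{k+1})=G(\alpha_k,z_{k+1},Y_{k+1}).$$

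**One order.** Given $F\in\mathcal P$, we construct $c\in\mathbb R$ and $G,F'\in\mathcal P$, all linear in $F$, such that
$$\epsilon F=\epsilon c+G-KG^++\epsilon^2F'.\tag{16}$$

Let $\bar F(z)\doteq\mathbb EF(0,z,\bar Y_1)$ and $c\doteq\bar F(0)$. Define
$$\varphi(z)\doteq\int_0^\infty\big(\bar F(\exp(\rho B)z)-c\big)\,\mathrm d\rho .$$
Since $B$ is Hurwitz, the integrand is a polynomial in $z$ whose coefficients decay exponentially in $\rho$. So $\varphi$ is a polynomial. Differentiating $\varphi(\exp(\rho B)z)$ at $\rho=0$ gives $\nabla\varphi(z)^\top Bz=c-\bar F(z)$. Consequently,
$$f(z,y)\doteq F(0,z,y)-c+\nabla\varphi(z)^\top KH(z,y)$$
has stationary mean zero for every $z$, and so does each of its coefficients.

By Lemma 4, $g\doteq\sum_{n\ge0}K^nf$ belongs to $\mathcal P$ and satisfies $g-Kg=f$. Set $G\doteq\varphi+\epsilon g$. Modulo $\epsilon^2\mathcal P$,
$$G-KG^+\equiv\epsilon\big(g-Kg-\nabla\varphi^\top KH\big)\equiv\epsilon(F-c).$$
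This proves (16) and defines $F'$. Note also that $\Phi\doteq(G^+-\varphi)/\epsilon$ belongs to $\mathcal P$. Since $\varphi$ does not depend on $y$,
$$G^+(\epsilon,z,y')-KG^+(\epsilon,z,y)=\epsilon\big(\Phi(\epsilon,z,y')-K\Phi(\epsilon,z,y)\big).\tag{17}$$

**Iteration.** Set $F_0\doteq F$ and $F_{j+1}\doteq F_j'$. Let $c_j(F)$, $G_j$ and $\Phi_j(F)$ be the objects constructed from $F_j$.

If $F=\epsilon\tilde F$, the construction gives $c=0$, $G=0$ and $F'=\tilde F$. Together with linearity and the formula for $c$, this proves part 1.

Let $\hat G\doteq\sum_{j<n}\epsilon^{i-1+j}G_j$. Applying (16) $n$ times gives
$$\epsilon^iF=\sum_{j<n}c_j(F)\,\epsilon^{i+j}+\hat G-K\hat G^++\epsilon^{i+n}F_n .$$

**Summation.** Evaluate this identity at $(\alpha_k,z_k,Y_k)$. Since $n\xi\ge1$ and $z_k=\mathcal O_L(1)$, the last term is $\mathcal O_L(\alpha_k^{i}/k)$, so its partial sums are $\mathcal R_{i-1}$. The term $\hat G-K\hat G^+$ is the sum of the following three differences:
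$$\begin{aligned}&\hat G(\alpha_k,z_k,Y_k)-\hat G(\alpha_{k+1},z_{k+1},Y_{k+1}),\\&\hat G(\alpha_{k+1},z_{k+1},Y_{k+1})-\hat G(\alpha_k,z_{k+1},Y_{k+1}),\\&\hat G^+(\alpha_k,z_k,Y_{k+1})-K\hat G^+(\alpha_k,z_k,Y_k).\end{aligned}$$

The first telescopes, and its boundary term at time $t$ is $\mathcal O_L(\alpha_t^{i-1})$. The second is $\mathcal O_L(\alpha_k^{i-1}/k)$, because $\epsilon^{i-1}$ divides $\hat G$ and $\alpha_k-\alpha_{k+1}\le C\alpha_k/k$. Both therefore sum to $\mathcal R_{i-1}$. By (17), the third is the increment of $M[i,\sum_{j<n}\epsilon^j\Phi_j(F)]$. This proves part 2. ∎

### E.3 Proof of Lemma 8

Let $\mathcal M$ be the class of martingales of the form $M[i,\Psi]$ that converge almost surely, and take $M\in\mathcal M$. By (6) and Lemma 7,
$$\langle M\rangle_t=\Lambda_t+M'_t+\mathcal R_1 .$$
Here $M'$ has the form $M[2i,\cdot]$ and $\Lambda$ is deterministic. The increments of $\Lambda$ are the values of a fixed polynomial at $\alpha_k\downarrow0$, so $\Lambda$ is eventually monotone.

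By Lemma 9, $\langle M\rangle_t$ converges almost surely. If $\Lambda$ diverged, $M'$ would tend to $+\infty$ or $-\infty$, which Lemma 9 excludes. So $\Lambda$ converges, and therefore $M'\in\mathcal M$.

Taking expectations in the display shows that every member of $\mathcal M$ is bounded in $L^2$. Suppose every member is bounded in $L^p$ for some $p\ge2$. Applying this to $M'$ shows that $\langle M\rangle$ is bounded in $L^p$. The second inequality of Lemma 10 then bounds $M$ in $L^{2p}$. By induction, $M$ is bounded in every $L^p$, and so it converges in every $L^p$. ∎
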